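\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbin{\square}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1:}\ }

\title{Freezing and the Critical Exponent of the\\ Hierarchical Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian hierarchical random energy model, every configuration of every dyadic block $A$ of spins carries an independent energy of variance $|A|^\theta$. For each $0<\theta<1$ we prove that the entropy density vanishes at a positive temperature $T_c$, that the extreme energies are asymptotically Poisson, and that the Gibbs weights below $T_c$ are asymptotically Poisson--Dirichlet. This is the ideal glass transition predicted by Castellana, Decelle, Franz, M\'ezard and Parisi. Just above $T_c$ the entropy density is $(T-T_c)^{\zeta+o(1)}$, with $\zeta=\max\{1,(1-\theta)/\theta\}$. The exponent differs from the one they proposed, and it takes its mean field value exactly when $\theta\ge1/2$.
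\end{abstract}

\section{Introduction}

Our aim is to determine the phase transition of a random energy model with infinitely many scales. In the models of Derrida \cite{D} and of Bolthausen and Kistler \cite{BK}, the spins fall into a fixed number of macroscopic groups, and independent energies are attached to sets of groups. Jana and Rao \cite{JR} derived the free energy of such models from an almost sure large deviation principle (LDP), and pointed out that they had no version for infinitely many levels. Here every spin is a group of its own, and the sets are the dyadic intervals.

This is the hierarchical random energy model of Castellana, Decelle, Franz, M\'ezard and Parisi \cite{CDFMP}. They built it on Dyson's lattice \cite{Dy} to test whether the entropy crisis of Derrida's model survives outside mean field theory. Series expansions and numerics led them to predict that it does. Castellana \cite{C} proved that the free energy exists and that the entropy is positive at high temperature, and posed the existence of the transition as a problem. We prove that the transition exists, describe the frozen phase, and find the critical exponent. (For pair interactions on Dyson's lattice, a different model, see the recent preprint \cite{LR}.)

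The starting point is that the logarithm of the density of states is concave up to an error which grows additively with the level and does not double. It follows that the entropy approximately obeys a version of the recursion of Collet, Eckmann, Glaser and Martin \cite{CEGM} and of Derrida and Retaux \cite{DR}. This already gives freezing (Sections 3 and 4). The exponent needs finer information, which occupies Sections 5 to 8. We use \cite{DZ} for large deviations, and \cite{BLM} for Gaussian concentration and the inequalities of Efron--Stein and Harris.

\section{Hierarchical Random Energy Model (HREM)}

Fix $0<\theta<1$. A \emph{block of level} $l\ge0$ is a set $\{j2^l+1,\dots,(j+1)2^l\}$ with $j\geq 0$. For each block $A$ and each $\tau\in\{+1,-1\}^A$, let $\xi(A,\tau)$ be centered Gaussian with variance $|A|^\theta$, all these variables being independent. For a block $B$ and $\si\in\{+1,-1\}^B$, put
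$$H_B(\si)=\sum_{\text{blocks }A\subseteq B}\xi(A,\si|_A),\qquad \phi_B(T)=T\log\sum_\si e^{H_B(\si)/T},\qquad \phi_B(0)=M_B=\max H_B .$$
The sign in the exponent is immaterial by symmetry. Let $G_B$ be the Gibbs measure at temperature $T$, with expectation $\av{\cdot}$, and let $I(\si)=-\log G_B(\si)$. The function $\phi_B$ is convex. The entropy and the heat capacity are
$$S_B(T)=\av{I}=\phi_B'(T)\in[0,|B|\log2],\qquad Q_B(T)=\av{I^2}-\av I^2=TS_B'(T).$$
An integer subscript $k$ refers to the block $\{1,\dots,N\}$, where $N=2^k$.

\begin{thm}\label{main}
Let $0<\theta<1$. For every $T>0$, $S_k(T)/N$ converges almost surely to a constant $s(T)$. The function $s$ is Lipschitz. There is $T_c\in(0,\infty)$ such that $s(T)=0$ exactly when $T\le T_c$, and
$$s(T_c+t)=t^{\zeta+o(1)}\quad\text{as }t\downarrow0,\qquad\text{where }\ \zeta=\max\Big\{1,\frac{1-\theta}{\theta}\Big\}.$$
\end{thm}

\begin{thm}\label{poisson}
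Let $0<\theta<1$. There are random numbers $a_k$, depending only on the energies of proper sub-blocks, such that $\sum_\si\delta_{H_k(\si)-a_k}$ converges in law, vaguely on $(-\infty,\infty]$, to the Poisson process with intensity $T_c^{-1}e^{-x/T_c}dx$. For $0<T<T_c$, the ranked Gibbs weights converge in law to the Poisson--Dirichlet distribution $PD(T/T_c,0)$.
\end{thm}

\begin{cor}\label{ldp}
Let $0<\theta<1$. Almost surely, the measures $2^{-N}\sum_\si\delta_{H_k(\si)/N}$ satisfy an LDP at speed $N$ with a nonrandom, even, convex rate function $\mathcal J$. It is finite exactly on an interval $[-e_*,e_*]$, and
$$\log2-\mathcal J(e_*-x)=\frac{x}{T_c}-x^{\min\{2,\,1/(1-\theta)\}+o(1)}\quad\text{as }x\downarrow0.$$
\end{cor}

The parameter called $\sigma$ in \cite{CDFMP,C} is our $1-\theta$. Vanishing of the entropy and Poisson statistics were both predicted in \cite{CDFMP}. From simulations with binomial energies, that paper also proposed the exponent $1+\theta$ in Corollary \ref{ldp}, which corresponds to $\zeta=1/\theta$. For the Gaussian model this fails for every $\theta\in(0,1)$, although $1+\theta$ and $1/(1-\theta)$ agree to first order at $\theta=0$. Derrida's model has $\zeta=1$, so $\theta=1/2$ plays the role of an upper critical dimension.

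\medskip\noindent{\bf Notation.} Put $g=2^\theta$, $v_l=g^l$ and $c_l(T)=v_l/(2T^2)$. A block $B$ of level $l\ge1$ has two halves $B'$ and $B''$. ``Given the halves'' means conditionally on all $\xi(A,\cdot)$ with $A\subsetneq B$. Let $\cN_B=\sum_\si\delta_{H_B(\si)}$. Its mean given the halves is $\nu_B=\cN_{B'}*\cN_{B''}*\mathrm{Normal}(0,v_l)$, whose density we also call $\nu_B$. Put
$$L_B(x)=\log\cN_B[x,\infty),\qquad \ell_B(x)=\log\nu_B[x,\infty),$$
$$\psi_B(T)=T\log\int e^{x/T}\nu_B(dx)=\phi_{B'}(T)+\phi_{B''}(T)+\frac{v_l}{2T}.$$
Thus $\psi_B$ is convex and $\psi_B'=S_{B'}+S_{B''}-c_l$. Since mixtures of exponentials are log-convex,
\begin{equation}\label{semi}
(\log\nu_B)''\ge-1/v_l,\qquad \ell_B''\ge-1/v_l .
\end{equation}

Let $J(\si)=(\psi_B(T)-H_B(\si))/T$. Given the halves, the $J(\si)$ are independent, and the mean of $\sum_\si e^{-J(\si)}\delta_{J(\si)}$ is a probability measure $\pi_B$. It is the law of the sum of three independent variables: $I$ under $G_{B'}$, $I$ under $G_{B''}$, and a $\mathrm{Normal}(-c_l,2c_l)$. For $T'>0$ and $\la=1-T/T'$,
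\begin{equation}\label{mgf}
\log\av{e^{\la I}}=\frac{\phi_B(T')-\phi_B(T)}{T'},\qquad
\log\int e^{\la x}\pi_B(dx)=\frac{\psi_B(T')-\psi_B(T)}{T'} .
\end{equation}
Also $G_B(I>x)\le2^{|B|}e^{-x}$, so $\av{I^4}\le C|B|^4$.

Constants $C$ depend only on $\theta$ and may change from line to line. In the estimates $k$ is large, $D=k^4$, and all blocks lie in $\{1,\dots,2^k\}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{Ck-k^2}$. An intersection of $e^{Ck}$ such events is again one.

\section{The Entropy Recursion}

\begin{lem}\label{mean}
Let $y_*=g/(2-g)$. Then $2^{-k}\big(ES_k(T)-y_*c_k(T)\big)$ is nondecreasing in $k$.
\end{lem}

\begin{proof}
Regard the entropy of $G(\si)\propto e^{x_\si}$ as a function of the vector $x$. Its Laplacian is $2\operatorname{Cov}_G(G,\log G)-1+\sum_\si G(\si)^2\ge-1$. The energies of the top block add to $x$ a Brownian motion run for time $2c_k$. Hence $ES_k\ge2ES_{k-1}-c_k$. Finally, $y_*c_k=2y_*c_{k-1}-c_k$.
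\end{proof}

For now define $s(T)$ to be the limit in Lemma \ref{mean}. Then
\begin{equation}\label{meanS}
ES_l(T)\le y_*c_l(T)+2^ls(T).
\end{equation}
The function $s$ is nondecreasing and lower semicontinuous, hence left continuous. Taking $l=0$ in \eqref{meanS} shows that $s(T)>0$ for large $T$. So $T_c=\inf\{T>0:s(T)>0\}$ is finite, and $s(T_c)=0$ if $T_c>0$. By \cite[Theorems 1 and 2]{C}, $\phi_k(T)/N$ and its mean converge, the former almost surely, to a constant $f(T)$. Bounded convergence gives $f(T')-f(T)=\int_T^{T'}s$.

We next consider nonincreasing functions $F:\R\to[-\infty,\infty)$ that are bounded above. Let $\hat F$ be the least concave majorant, which is the supremum of the chords of $F$. Call $F$ \emph{$(d,V)$-concave} if $\hat F(x)\le F(x-d)+V$ for all $x$. Call $F_1,F_2$ \emph{$(d,V)$-close} if $F_1(x)\le F_2(x-d)+V$ and $F_2(x)\le F_1(x-d)+V$ for all $x$. Put $(F_1\bx F_2)(x)=\sup_z[F_1(z)+F_2(x-z)]$. The first claim below is a form of the Shapley--Folkman lemma \cite{St}.

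\begin{lem}\label{SF}
If $F_1$ and $F_2$ are $(d,V)$-concave, then so is $F_1\bx F_2$. So are $\min(F_1,b)$ for a constant $b$, and the function obtained by setting $F_1=-\infty$ on a half-line $(M,\infty)$. A function $(d',V')$-close to $F_1$ is $(d+2d',V+2V')$-concave.
\end{lem}

\begin{proof}
Only the first claim needs an argument. The function $\hat F_1\bx\hat F_2$ is a concave majorant of $F_1\bx F_2$. Take $x=x_1+x_2$ and, for each $i$, a chord of $F_i$ over $x_i$. Move $x_1$ and $x_2$ along these chords, keeping their sum fixed, in a direction that does not decrease the total height. Stop when one of them, say $x_1$, reaches an endpoint. The total height is then at most
$$F_1(x_1)+\hat F_2(x_2)\le F_1(x_1)+F_2(x_2-d)+V\le(F_1\bx F_2)(x-d)+V.\qedhere$$
\end{proof}

Fix a sufficiently large constant $T_+>2T_c$. Let $T_B$ be the minimizer of $\psi_B$ on $(0,T_+]$.

\begin{thm}\label{rec}
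W.o.p., every block $B$ with $|B|\ge k^5$ has the following properties.

(a) $\max|H_B|\le C|B|$; $\ |L_B-\ell_B|\le2k^2$ on $(-\infty,M_B]$; and $\ell_B$ is $(0,D)$-concave.

(b) $|\phi_B(T)-\psi_B(T\vee T_B)|\le D/2$ for all $0\le T\le T_+$.
\end{thm}

\begin{proof}
The bound on $\max|H_B|$ is a union bound, since $\Var H_B(\si)\le C|B|$.

\step1 \emph{W.o.p., $|L_B-\ell_B|\le2k^2$ on $(-\infty,M_B]$ for all blocks of positive level.}

Given the halves, $\cN_B[x,\infty)$ is a sum of independent indicators with mean $e^{\ell_B(x)}$. Consider the points $x$ at which $\ell_B$ is an integer $\ge-k^2$. By Markov's inequality, w.o.p.\ $L_B\le\ell_B+k^2$ at each of them, and no energy exceeds the last one. By Chebyshev's inequality, w.o.p.\ $L_B\ge\ell_B-1$ at those where $\ell_B\ge k^2$. Now use monotonicity and the bounds $0\le L_B\le|B|\log2$ on $(-\infty,M_B]$.

\step2 \emph{On this event, all $L_B$ and $\ell_B$ are $(0,Ck^3)$-concave.}

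At level $0$, $L_B$ is $(0,\log2)$-concave. At a positive level, let $\Gamma(x)=\log P(\xi(B,\si)\ge x)$, a concave function, and put $\ell^*=L_{B'}\bx L_{B''}\bx\Gamma$. The $i$th largest energy of $B'$ and the $j$th largest of $B''$ together contribute at most $e^{\ell^*(x)}/(ij)$ to $\nu_B[x,\infty)$. Hence
$$\ell^*\le\ell_B\le\ell^*+2\log(1+|B|).$$
By Lemma \ref{SF} and Step 1, the concavity error grows by at most $Ck^2$ per level.

\step3 \emph{Proof of (b).} We claim that, for $0<T\le T_+$,
\begin{equation}\label{leg}
\phi_B(T)=\sup_{x\le M_B}[x+T\hat\ell_B(x)]+O(k^3),\qquad\psi_B(T)=\sup_x[x+T\hat\ell_B(x)]+O(k^3).
\end{equation}
The harmonic sum used in Step 2 gives $\phi_B(T)=\sup_x[x+TL_B(x)]+O(k)$, and hence the first formula. In the second, ``$\ge$'' is Markov's inequality. For ``$\le$'', the probability measure proportional to $e^{x/T}\nu_B(dx)$ has variance at most $C|B|^2$. So it gives mass at least $T/(C|B|)$ to some interval $[x,x+T]$, and then $x+T\ell_B(x)\ge\psi_B(T)-T\log(C|B|/T)$.

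By \eqref{leg}, $\phi_B(T)\le\phi_B(T\vee T_B)\le\psi_B(T\vee T_B)+O(k^3)$. For the converse, let $-1/\tau$ be a supporting slope of $\hat\ell_B$ at $M_B$. Between $-C|B|$ and $M_B$, the function $\hat\ell_B$ falls from $|B|\log2-O(k^2)$ to $O(k^3)$. So $0<\tau\le T_+$ if $T_+$ is large enough. If $T\ge\tau$, the two suprema in \eqref{leg} agree. If $T<\tau$, then $\phi_B(T)\ge M_B=\psi_B(\tau)+O(k^3)$. In both cases $\phi_B(T)\ge\min_{[T,T_+]}\psi_B-O(k^3)$.
\end{proof}

The derivative of $\psi_B(T\vee T_B)$ is $\psi_B'(T)_+=(S_{B'}+S_{B''}-c_l)_+$. So (b) says that the entropy follows the Derrida--Retaux recursion, with a growing subtracted term, after averaging over temperature. Precisely, for $0<T<T+t\le T_+$ and $\Delta_B=\phi_B(T+t)-\phi_B(T)$, convexity gives
\begin{gather}
S_B(T)\le\psi_B'(T+t)_++D/t,\qquad S_B(T+t)\ge\psi_B'(T)_+-D/t,\label{DR}\\
\Delta_B\le\Delta_{B'}+\Delta_{B''}+D.\label{sub}
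\end{gather}
These inequalities always hold with $T_+|B|$ in place of $D$. Taking $k=l$, we see that at every level $l\ge1$ they hold surely, with $D$ replaced by a random variable of $L^p$ norm at most $C_pl^4$.

\section{Freezing}

Fix an integer $p\ge2$ and a number $h$ with $3^{1/p}<h<g$. Call $T$ \emph{frozen} if $\|S_l(T)\|_p=o(v_l)$ as $l\to\infty$. Any temperature below a frozen one is frozen. Let $T_*$ be the supremum of the frozen temperatures. Clearly $T_*\le T_c$; equality will be proved in Section 8.

\begin{thm}\label{crit}
We have $T_*>0$. Moreover, for each $0\le y<y_*$ there are $\eta_y,C_y>0$ such that, for $T\le T_+$ and $i\ge1$,
$$\big\|(S_i(T)-yc_i(T))_+\big\|_p\le\eta_yc_i(T)\quad\Longrightarrow\quad T\le T_*+C_yi^4/v_i .$$
\end{thm}

\begin{proof}
\step1 \emph{If $X,Y\ge0$ are i.i.d., $\|X\|_p\le a$ and $c\ge2a$, then $\|(X+Y-c)_+\|_p\le3^{1/p}a$.}

We have $(X+Y-c)_+^p\le(X^p+Y^p)(1+2^{p-1}1_{\{X,Y>c\}})$ and $P(X>c)\le2^{-p}$. Take expectations.

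\step2 \emph{If $i\ge0$, $T\le T_+$ and $\|S_i(T)\|_p\le c_i(T)/2$, then $T_*\ge T-CT^2(i+1)^4/v_i$.}

For $l\ge i$ put $a_l=h^{l-i}c_i(T)/2$, $t_l=C_1l^4/a_l$ and $T_l=T-t_{i+1}-\dots-t_l$. The sum of all the decrements is at most $CT^2(i+1)^4/v_i$, so we may assume that $\lim T_l>0$. Suppose that $\|S_l(T_l)\|_p\le a_l$. Since $c_{l+1}(T_l)\ge2a_l$, Step 1 and \eqref{DR} give
$$\|S_{l+1}(T_{l+1})\|_p\le3^{1/p}a_l+C(l+1)^4/t_{l+1}\le a_{l+1},$$
provided $C_1$ is large. Hence $\lim T_l$ is frozen.

\step3 \emph{Conclusion.} Since $S_0\le\log2$, Step 2 applies with $i=0$ and small $T$, and gives $T_*>0$.

The map $y\mapsto(2y/g-1)_+$ sends our $y<y_*$ to $0$ in a finite number $n$ of iterations. Apply \eqref{DR} $n$ times, with $t=C_2i^4/v_i$. If $T>nt$, the triangle inequality gives
$$\|S_{i+n}(T-nt)\|_p\le2^n\big(\eta_yc_i(T)+C(i+n)^4/t\big)\le c_i(T)/2$$
for small $\eta_y$ and large $C_2$, and Step 2 applies at level $i+n$. If $T\le nt$ there is nothing to prove.
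\end{proof}

In particular $0<T_c<\infty$ and $s(T_c)=0$, so the entropy crisis does occur. In Sections 5, 6 and 8 all temperatures lie in $[T_*/2,T_+]$, where $c_l$ and $v_l$ are comparable.

\section{Thermal Fluctuations}

Theorem \ref{rec} does not see Gibbs probabilities between $e^{-D}$ and $1$. It allows the law of $I$ to have a distant second peak of small mass, which would take over after a slight change of temperature. We now exclude this. Call a block \emph{$r$-tight} at $T$ if $\av{e^{I/r}}\le e$. By Jensen's inequality such a block has $S_B(T)\le r$, and is $r'$-tight for all $r'\ge r$.

\begin{thm}\label{fine}
Let $\log^2k\le m\le k^{1/5}$ be an integer, and let $B$ have level $l$ with $2m\le l\le k$. Let $T\in[T_*,T_+/2]$, $r\ge\sqrt{v_l}$ and $d\ge k^6r$. Outside an event of probability $e^{-m^2/2}$, the following holds. If all sub-blocks of $B$ of level $l-m$ are $r$-tight, and $G_B(|I-a|>d)\le e^{-m^4}$ for some $a$, then $\av{e^{|I-a|/d}}\le e^{30}$.
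\end{thm}

\begin{proof}
Put $V=m^{7/2}$. Steps 1 to 3 take place at the lower temperature $T/(1+V/d)$, which we also call $T$ until Step 4. Tightness persists there, because by convexity $\log\sum_\si e^{(1-1/r)\beta H}-(1-1/r)\log\sum_\si e^{\beta H}$ is nonincreasing in $\beta$.

Let $\rho(x)=-x_+/(2r)$, and for nonincreasing $F$ put
$$RF(x)=(F\bx\rho)(x)=\sup_{z\le x}\Big[F(z)-\frac{x-z}{2r}\Big].$$
Note that $RRF=RF$. Let $F_A=R\log G_A(I\ge\cdot\,)$. Since $I\ge0$, we have $F_A\ge\rho$. For an $r$-tight block also $F_A\le\rho+1$, so $F_A$ is $(0,1)$-concave. We follow the concavity of $F_A$ up through $m$ levels. Let $A\subseteq B$ have level $i>l-m$, and write $c=c_i$ and $q(x)=\log\pi_A[x,\infty)$.

\step1 \emph{Let $\Gamma$ be the logarithmic tail of $\mathrm{Normal}(-c,2c)$. W.o.p., $Rq$ is $(0,Cm)$-close to $F_{A'}\bx F_{A''}\bx\Gamma$.}

The latter function is $Rq^*$, where $q^*$ is the $\bx$-product of the logarithmic tails of the three summands defining $\pi_A$. Minus the logarithmic tail of a variable, evaluated at that variable, is stochastically at most a standard exponential. Comparing with a sum of three exponentials gives
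$$q^*\le q\le q^*+2\log(1+|q^*|).$$
Put $Y=2^mk^5$. Where $q\ge-Y$ we get $q\le q^*+Cm$. By \eqref{mgf}, \eqref{sub} and $c\le Cr^2$, we have $\int e^{(x+c)/r}\pi_A(dx)\le e^Y$, so $q(x)\le Y-(x+c)/r$. Where $q(x)<-Y$, this gives $q(x)\le\rho(x+c)\le Rq^*(x)+\log2$. Hence $q\le Rq^*+Cm$ everywhere, and we apply $R$.

\step2 \emph{Comparison with the mean.} Put
$$b=\frac{\phi_A(T)-\psi_A(T)}T,\qquad w(x)=\sum_\si e^{-J(\si)}1_{\{J(\si)\ge x\}},\qquad\rho_b(x)=b+\rho(x+b).$$
Since $I=J+b$, the function $F=R\log w$ equals $b+F_A(\cdot+b)$. In particular $\rho_b\le F\le b$. We compare $F$ with $\tilde F=\min(Rq,b)$, working given the halves.

Let $x_0=-Eb-k^2r$. By Gaussian concentration, w.o.p.\ $x_0\le-b\le x_0+2k^2r$. The variable $w(x)$ has mean $e^{q(x)}$ and variance at most $e^{q(x)-x}$. By Chebyshev's inequality, w.o.p.
$$|w(x)-e^{q(x)}|\le\tfrac12e^{q(x)}+e^{k^2-x+(x-x_0)/2}\quad\text{for all }x\in x_0+\{0,1,2,\dots\}.$$
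For $x\ge-b+8k^2r$ the last term is at most $e^{\rho_b(x)}$. By monotonicity, for all real $x\ge x_1:=-b+9k^2r$,
\begin{equation}\label{two}
\log w(x)\le\max(q,\rho_b)(x-1)+2,\qquad q(x)\le F(x-1)+2 .
\end{equation}

All $J(\si)$ are at least $-b\ge x_0$, so $w(x_0)=e^b$. By Markov's inequality, $b\le q(x_0)+m^2$ outside an event of probability $e^{-m^2}$. Then $\rho_b(x)\le Rq(x-2k^2r)+m^2$ for all $x$. For $x<x_1$ we have $\log w(x)\le b=\rho_b(x-9k^2r)$. Combining this with \eqref{two} and applying $R$,
\begin{equation}\label{up}
F(x)\le\tilde F(x-k^5r)+m^2+2 .
\end{equation}

\step3 \emph{Either $F_A$ is $(k^5r,0)$-concave, or $F$ and $\tilde F$ are $(k^5r,m^2+2)$-close.}

Let $T'=T/(1-\frac1{2r})$. If $T_A\ge T'$, Theorem \ref{rec}(b) gives $\phi_A(T')-\phi_A(T)\le D$. By \eqref{mgf} we then have $\rho\le F_A\le\rho(\cdot-CDr)$, which is the first alternative.

Otherwise $\la=1-T/(T\vee T_A)$ lies in $[0,\frac1{2r}]$. By \eqref{mgf} and Theorem \ref{rec}(b),
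$$\log\int e^{\la x}\pi_A(dx)\le(1-\la)b+CD,$$
so $q(z)\le b-\la(z+b)+CD$. For $z<x_1$ this is at most $b-(z+b)/(2r)+CD$. With \eqref{two},
$$Rq(x)\le\max\Big\{b-\frac{x+b}{2r}+CD,\ F(x-1)+2\Big\}.$$
Take the minimum with $b$ and use $\rho_b\le F$. We get $\tilde F(x)\le F(x-k^5r)+2$. Together with \eqref{up}, this is the second alternative.

By Lemma \ref{SF}, each level therefore adds at most $(2k^5r,Cm^2)$ to the concavity errors. There are fewer than $2^m$ blocks $A$. So $F_B$ is $(d,V)$-concave outside an event of probability $e^{-m^2/2}$.

\step4 \emph{Return to the original temperature.} Put $X=(I-a)/d$. The Gibbs measure of Steps 1 to 3 is proportional to $e^{-VX}G_B$. After an affine change of variables, we have shown that
$$U(x)=\sup_{z\le x}[u(z)-\omega(x-z)],\qquad\text{where } u(x)=\log\av{e^{-VX}1_{\{X\ge x\}}},$$
is $(1,V)$-concave for some $\omega\ge k^6/2$. The hypothesis gives
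$$u(-1)\ge-2V,\qquad u(x)\le1+\max(V,-Vx-m^4)\ \text{ for all }x,\qquad u(x)\le-m^4\ \text{ for }x>1.$$
The middle bound is $V$-Lipschitz, so it holds for $U$ too. Hence $U(-21)\le2V$ and $U(2)\le-m^4$. It follows that
$$\hat U(-20)\le3V,\qquad\hat U(-1)\ge-2V,\qquad\hat U(3)\le V-m^4 .$$
By concavity, $u(x)\le V|x|/3$ for $x\le-20$, and $u(x)\le-2Vx$ for $x\ge3$. In both ranges,
$$G_B(x\le X\le x+1)\le e^{V(x+1)+u(x)}\le e^{-2|x|}.$$
Summing over integers $x$ finishes the proof.
\end{proof}

\section{Upper Bound for the Entropy}

Call $T$ \emph{$k$-critical} if $T_*\le T\le T_+/2$ and $2^ks(T)\le v_k$. These temperatures form a closed interval containing $[T_*,T_c]$. By \eqref{meanS}, they satisfy
\begin{equation}\label{ES}
ES_l(T)\le Cv_l\quad\text{for all }l\le k .
\end{equation}
Put $K=\exp(\log^9k)$.

\begin{thm}\label{tight}
If $T$ is $k$-critical, then w.o.p.\ every block of level $l\le k$ is $Kv_l$-tight.
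\end{thm}

\begin{proof}
Let $m=\lceil\log^2k\rceil$. Let $\epsilon$ be $e^{-k^2}$ plus the probability that the conclusion of Theorem \ref{rec} fails. We show by induction on $l$ that a block $B$ of level $l$ fails to be $Kv_l$-tight with probability at most $\epsilon$. Since $\av{e^{I/r}}\le2^{|B|/r}$, there is no failure for $l\le4m$.

Let $l>4m$ and $r_0=Kv_l/k^8$. Call a sub-block of $B$ \emph{bad} if it is not $r_0$-tight.

\step1 \emph{The expected number of bad sub-blocks is at most $1$.}

A block of level $j\le l-m$ is bad with probability at most $\epsilon$, because $Kv_j\le r_0$. For $l-m<j\le l$, apply Theorem \ref{fine} with $r=Kv_{j-m}$, $d=r_0/30$ and $a=0$. The Gibbs probability of $\{I>d\}$ is at most the entropy divided by $d$. By \eqref{ES}, it exceeds $e^{-m^4}$ with probability at most $Ck^8e^{m^4}/K\le e^{-m^2}$. So such a block is bad with probability at most $3e^{-m^2/2}$, and there are fewer than $2^m$ of them.

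\step2 \emph{Improving the probability.}

Disjoint blocks are independent. So the probability of finding $k^2$ disjoint bad blocks is at most $1/(k^2)!\le e^{-k^2}$. Otherwise there are fewer than $k^2$ minimal bad blocks, and hence at most $2k^3$ bad blocks. Each has size at least $r_0\ge k^5$. Starting from $B$, split every bad piece into its halves until no piece is bad. By \eqref{mgf} and \eqref{sub}, $\log\av{e^{I/r_0}}\le Ck^3D\le k^8$ for $B$. By Jensen's inequality, $B$ is $k^8r_0$-tight.
\end{proof}

Apply the theorem at $T_c$, and put $t=T_c/(Kv_k)$. By \eqref{mgf}, $E[\phi_k(T_c+t)-\phi_k(T_c)]\le C$. Summing \eqref{sub} over all higher levels gives
$$f(T_c+t)-f(T_c)\le C\sum_{l\ge k}l^42^{-l}\le Ck^42^{-k}.$$
Hence $s(T_c+t/2)\le Ck^4K(g/2)^k$. Since $K=e^{o(k)}$ and $s$ is monotone,
\begin{equation}\label{upper}
s(T_c+t)\le t^{(1-\theta)/\theta+o(1)}\quad\text{as }t\downarrow0 .
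\end{equation}

\section{Specific Heat}

For $\theta>1/2$ the bound \eqref{upper} is not sharp, and we need the next result. Its proof passes to the sum and the difference of two replicas, as in the method of duplicate variables \cite{Le}.

\begin{thm}\label{heat}
For all $k$ and all real $\beta$, the variance of $H_k$ under the measure proportional to $e^{\beta H_k}$ has expectation at most $CN$.
\end{thm}

\begin{proof}
Let $\kappa_B$ be the least $\kappa\ge0$ such that
\begin{equation}\label{kap}
\iint\big((x-y)^2-\kappa\big)e^{-(x+y-u)^2/2}\,\cN_B(dx)\cN_B(dy)\le0\quad\text{for all }u\in\R .
\end{equation}
Integrating against $e^{\beta u}du$ shows that the variance is at most $\kappa_B/2$. So it suffices to prove $E\kappa_k\le CN$. Let $B$ have level $k$, and drop the subscripts from $\cN,\nu,\ell,v$.

\step1 \emph{There are $a_-<a_+$, determined by the halves, such that w.o.p.\ $|a_\pm|\le CN$, $\nu\ge e^{2k^2}$ on $[a_-,a_+]$, and all energies lie in $[a_--k^3,a_++k^3]$.}

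W.o.p., the total level $0$ energy of $B'$ takes values above $\epsilon N$ and below $-\epsilon N$, for a constant $\epsilon>0$, and one spin flip changes it by at most $k^2$. Join its minimizer to its maximizer by single flips. For $|x|\le\epsilon N$, some $\si'$ on this path has level $0$ energy within $k^2$ of $x$. For every $\si''$, the rest of $H_{B'}(\si')+H_{B''}(\si'')$ is centered Gaussian with variance at most $CN$. So w.o.p.\ it is at most $k^2\sqrt N$ in modulus for at least half of all $\si''$. Therefore
$$\nu(x)\ge2^{N/2-1}(2\pi v)^{-1/2}e^{-Ck^4N/v}\ge e^{N/4}\quad\text{for }|x|\le\epsilon N .$$

By Markov's inequality, w.o.p.\ $\ell(\epsilon N/2)\le N\log2-N/C$. By Theorem \ref{rec}(a), $\hat\ell$ then has slope at most $-1/C$ beyond $\epsilon N/2$. So in that range $\ell(x+\sqrt v)\le\ell(x)+D-\sqrt v/C$, and \eqref{semi} gives $\ell'(x)\le-1/C$. Define $a_+$ by $\ell(a_+)=3k^2$. Since $\nu=-\ell'e^{\ell}$ and $|\ell(M_B)|\le2k^2$, it has the required properties. Define $a_-$ symmetrically.

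\step2 \emph{The mean measure.} Put $\kappa=\kappa_{B'}+\kappa_{B''}+2v$ and $q_w(z)=\nu(\frac{w+z}2)\nu(\frac{w-z}2)$. We claim that
\begin{equation}\label{slice}
\int(z^2-\kappa)\,q_w(z)\,dz\le0\quad\text{for all }w .
\end{equation}
Under $\nu\otimes\nu$, the sum $w$ and the difference $z$ each split into three parts, coming from $B'$, $B''$ and the Gaussian. The two Gaussian parts are independent with variance $2v$. The cross terms in $z^2$ vanish by symmetry. The $\mathrm{Normal}(0,2v)$ density is a mixture of translates of $e^{-x^2/2}$, so \eqref{kap} applies to each half. This proves \eqref{slice}.

A pair with sum $w$ lies in $[a_-,a_+]^2$ exactly when $|z|\le r(w):=\min(2a_+-w,\,w-2a_-)$. Restricting to such a set can only lower the mean of $z^2$. So \eqref{slice} also holds for the integral over $|z|\le r(w)$.

\step3 \emph{Pairs in the bulk.} Put $\eta=v^{-1/4}$ and $\kappa_1=(1+2\eta)\kappa$. For $|u|\le N^2$ let
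$$\mathcal A=\iint_{[a_-,a_+]^2}e^{-(x+y-u)^2/2}\nu(x)\nu(y)\,dx\,dy .$$
Cut $[a_-,a_+]$ into cells of length between $N^{-4}$ and $2N^{-4}$. By Step 1 and Chebyshev's inequality, w.o.p.\ the $\cN$-mass of every cell is within a factor $1\pm\eta$ of its $\nu$-mass. Over a product of two cells, the kernel varies by a factor $1+O(N^{-2})$, and $(x-y)^2$ by $O(N^{-3})$. So the pairs in $[a_-,a_+]^2$ have total kernel weight at least $\mathcal A/2$. By Step 2, they contribute at most $C\eta\kappa\mathcal A$ to the integral \eqref{kap} with $\kappa_1$ in place of $\kappa$.

\step4 \emph{The remaining pairs.} Let $U_+$ and $U_-$ be the masses that $\cN(dx)/\nu(x)$ gives to the edges $(a_+,a_++k^3]$ and $[a_--k^3,a_-)$. Given the halves, $EU_\pm=k^3$ and $EU_+U_-\le k^6$. The same measure gives mass at most $C$ to each unit interval of $[a_-,a_+]$, by the cell estimate and the bound $|(\log\nu)'|\le CN$ there.

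Only pairs with $z^2>\kappa_1$ contribute positively, and such a pair cannot have both points in one edge. For such a pair, \eqref{semi} gives $q_w(z+t)+q_w(z-t)\ge q_w(z)$ for $|t|\le\sqrt v$. Averaging over $t$ and using \eqref{slice},
$$z^2\,\nu(x)\nu(y)\,e^{-(w-u)^2/2}\le\frac{C\kappa}{\sqrt v}\Psi(w),\qquad\text{where }\Psi(w)=e^{-(w-u)^2/2}\int q_w .$$
Since $\int q_w=2(\nu*\nu)(w)$, we have $(\log\Psi)''\ge-2$, and likewise $\Psi(w)\le C\int_{w-1}^{w+1}\Psi$. For $|w'-w|\le1$,
$$r(w')\ge\sqrt{\kappa_1}-3k^3\ge\sqrt{(1+\eta)\kappa}.$$
By \eqref{slice} and Markov's inequality, $\{|z|\le r(w')\}$ then carries at least a fraction $\eta/2$ of $q_{w'}$. So the integral of $\Psi$ over all such $w'$ is at most $4\mathcal A/\eta$. Sum first over the second point of the pair and then over the edge point. The total contribution is at most
$$\frac{C\kappa}{\eta\sqrt v}(1+U_+)(1+U_-)\mathcal A=C\eta\kappa(1+U_+)(1+U_-)\mathcal A .$$

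\step5 \emph{Conclusion.} If $u>N^2$, the kernel at a pair with $z^2>\kappa$ is at most $e^{-N^2/2}$ times its value at $(M_B,M_B)$. There are only $4^N$ pairs, so \eqref{kap} holds for such $u$. The case $u<-N^2$ is symmetric. Thus w.o.p.
$$\kappa_B\le\kappa\big(1+C\eta(1+U_+)(1+U_-)\big).$$
On the exceptional event use $\kappa_B\le4\max H_B^2$ and the Cauchy--Schwarz inequality. For large $k$ we obtain
$$E\kappa_k\le(1+Ck^6v_k^{-1/4})(2E\kappa_{k-1}+2v_k)+1 .$$
Both $\sum k^6v_k^{-1/4}$ and $\sum2^{-k}v_k$ converge, so $E\kappa_k\le C2^k$.
\end{proof}

It follows that $ES_k'(T)\le CN/T^3$. As $s=0$ on $(0,T_c]$, the function $s$ is Lipschitz and
\begin{equation}\label{lip}
s(T_c+t)\le Ct .
\end{equation}
In particular $f$ is differentiable. By convexity, $S_k(T)/N\to f'(T)=s(T)$ almost surely.

\section{Lower Bound for the Entropy}

Put $\gamma=\min(2,g^2)$.

\begin{thm}\label{low}
If $k$ is large and $T$ is $k$-critical, then $EQ_k(T)\ge\gamma^k\exp(-k^{9/10})$.
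\end{thm}

The idea is that, where the heat capacity is much smaller than $v_l^2$, the entropy follows the Derrida--Retaux recursion at a fixed temperature. Heat capacities then add along the paths on which the recursion is never truncated. For a constant subtracted term, such open paths were studied in \cite{CHS}. We first show that there are many of them.

\begin{lem}\label{paths}
Fix $y>g$ and let $\eta=\min\{1,(y-g)/2\}$. Let $b_i=b_0g^i>0$, and let $W\ge n$ be large in terms of $y$ and $\theta$. Put i.i.d.\ values in $[0,Wb_0]$ on the leaves of a binary tree of height $n$. Give a vertex at height $i\ge1$ the value $(X'+X''-b_i)_+$, where $X',X''$ are the values of its children. Suppose that the value $X_i$ of a vertex at height $i$ satisfies
$$P(X_i>yb_i)\ge1/W,\qquad P(X_i>Wb_i)\le4^{-n}\qquad(0\le i\le n).$$
Reset one specified leaf to $0$. Then, with probability at least $(\gamma/2)^ne^{-C\log^2W}$, all its ancestors have value at least $\eta b_0$.
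\end{lem}

\begin{proof}
Let $u_l$ be the corresponding probability for the ancestors up to height $l$, with $u_0=1$. The ancestor at height $l+1$ qualifies whenever its other child has value at least $(y+g)b_l/2$. Hence $u_{l+1}\ge u_l/W$. If $\Var X_l\le b_l^2/W^3$, Chebyshev's inequality gives first $EX_l\ge(y-1/W)b_l$ and then
\begin{equation}\label{quiet}
u_{l+1}\ge(1-1/W)u_l .
\end{equation}

Suppose instead that $\Var X_l>b_l^2/W^3$, and that $g^l\ge20W^5$. Let $i=l-\lceil\theta l\rceil$, so that $2^{l-i}\le2g^l$. Resetting a vertex at height $i$ to $0$ lowers its ancestor at height $l$ by $Z$, the least value on the path between them, endpoints included. Also $Z\le X_i\le2^nWb_0$. By the Efron--Stein inequality,
$$\frac{b_l^2}{W^3}\le2^{l-i}EZ^2\le2^{l-i}\big(5W^2b_0^2+W^2b_i^2\,P(Z>2Wb_0)\big).$$
So $P(Z>2Wb_0)\ge(g^2/2)^{l-i}/(2W^5)$. Resetting a leaf lowers each value by at most $Wb_0$, so on this event the whole path still qualifies. All values increase with the leaves, and Harris' inequality gives
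\begin{equation}\label{noisy}
u_{l+1}\ge u_l/W\ge u_i\,(\gamma/2)^{l-i}/(2W^6).
\end{equation}

Go down from height $n$ using \eqref{quiet} and \eqref{noisy}, until $g^l<20W^5$. There use $u_{l+1}\ge W^{-l-1}\ge e^{-C\log^2W}$. We use \eqref{quiet} at most $W$ times. Since $i\le(1-\theta)l$, we use \eqref{noisy} at most $C\log W$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
Put $m=\lfloor k^{1/5}\rfloor$ and $c_i=c_i(T)$. Fix $g<y<y'<y_*$, which is possible as $g>1$.

\step1 \emph{For $2m\le i\le k$ and $\tau_i=k^5/v_i$, we have $P\big(S_i(T+\tau_i)>y'c_i\big)\ge K^{-C}$.}

Choose a level $i'=i-O(\log K)$ with $T/(Kv_{i'})\ge2\tau_i$. Theorem \ref{tight} at level $i'$, with \eqref{mgf} and \eqref{sub}, gives w.o.p.\ $\phi_i(T+2\tau_i)-\phi_i(T)\le K^C$. So w.o.p.\ $S_i(T+\tau_i)\le K^Cv_i$. On the other hand, $T+\tau_i\ge T_*+k^5/v_i$. Theorem \ref{crit}, with a parameter between $y'$ and $y_*$, therefore gives $\|(S_i(T+\tau_i)-y'c_i)_+\|_p\ge v_i/C$. The claim follows.

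\step2 \emph{Fix $0<t\le1/k$. W.o.p., every block $A$ of level $i\ge2m$ with $\psi_A'(T-t)\ge k^3/t$ satisfies $Q_A\ge Q_{A'}+Q_{A''}+1$.}

For such a block $\psi_A(T-t)-\psi_A(T)\le-k^3$. So \eqref{mgf} gives $\pi_A(-\infty,k^3]\le e^{-k^3/C}$. Also $\int x^4d\pi_A\le CN^4$. For $a=0,1,2$, split the sum $\sum_\si e^{-J(\si)}J(\si)^a$ at $J=k^3$. Given the halves, the lower part has mean modulus at most $e^{-k^3/C}$, and the upper part has variance at most $e^{-k^3/C}$. So w.o.p.\ each sum is within $e^{-k^2}$ of $\int x^ad\pi_A$. As $Q_A$ is the Gibbs variance of $J$, we get $Q_A=Q_{A'}+Q_{A''}+2c_i+o(1)$.

\step3 \emph{Rigid levels.} Call a level $j\in[2m,k]$ \emph{rigid} if $EQ_j\le v_j^2e^{-3m^4}$. Fix a rigid level $j$, and put
$$d=v_jg^{-m/2},\qquad t=1/(k^2d),\qquad\delta=3e^{-m^2/2}.$$
Note that $\tau_i\le t$ for $i\ge j$. Call a block $A$ of level $j$ \emph{flat} if $S_A(T)\le Kv_j$ and
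$$|S_A(T')-S_A(T)|\le kd\quad\text{whenever }|T'-T|\le kt .$$
We claim that $A$ is flat with probability at least $1-\delta$.

Apply Theorem \ref{fine} with $r=Kv_{j-m}$ and $a=S_A(T)$. Tightness comes from Theorem \ref{tight}. The other hypothesis holds when $Q_A/d^2\le e^{-m^4}$, which fails with probability at most $e^{-m^2}$. By \eqref{mgf}, the conclusion says that $\phi_A(T')$ stays within $C$ of its tangent at $T$ for $|T'-T|\le1/(Cd)$. Flatness follows by convexity.

\step4 \emph{If $j$ is rigid, then $EQ_j\ge K^{-C}(EQ_{j-1}+1)$.}

By Steps 1 and 3, with probability at least $K^{-C}$ a block $A$ of level $j$ has $S_A(T-2t)\ge yc_j$. Since $D/t=o(c_j)$, \eqref{DR} then gives $\psi_A'(T-t)\ge gc_j$. So one half has entropy at least $(1+g)c_j/2$ at $T-t$. By symmetry, $A''$ has this property with probability at least $K^{-C}$. On that event, which is independent of $A'$,
$$\psi_A'(T-t)\ge(g-1)c_j/3\ge k^3/t .$$
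Step 2 gives $Q_A\ge Q_{A'}+1$ there. The exceptional event contributes at most $e^{Ck-k^2}$ to the expectation, because heat capacities are at most $CN^2$.

\step5 \emph{If $j$ is rigid, $1\le n\le k^{1/6}$ and $j+n\le k$, then}
$$EQ_{j+n}\ge\gamma^ne^{-C\log^{18}k}\,EQ_j-e^{Ck-k^2}.$$

Take a block $B$ of level $j+n$, and call its sub-blocks of level $j$ leaves. Put $X_A=\min(S_A(T),Kv_j)$ on the leaves, and $X_A=(X_{A'}+X_{A''}-c_i)_+$ at level $i>j$. Suppose that all leaves in $A$ are flat, and apply \eqref{DR} level by level. At each level the window of temperatures shrinks by $t$. The error doubles and then grows by at most $D/t+Cktv_{j+n}$. Hence w.o.p.
\begin{equation}\label{track}
|S_A(T')-X_A|\le4^nk^7d=o(c_j)\quad\text{for }|T'-T|\le t .
\end{equation}
Since entropies are nonnegative, the lower bound on $S_A(T')$ remains true if one leaf is arbitrary and its value of $X$ is reset to $0$.

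By \eqref{track}, Steps 1 and 3, and Theorem \ref{tight}, Lemma \ref{paths} applies with $b_i=c_{j+i}$ and $W=K^C$. For a leaf $A$, let $O_A$ be the event that all other leaves are flat and that, after resetting $X_A$ to $0$, all ancestors of $A$ in $B$ have value at least $\eta c_j$. This event is independent of the energies in $A$. As $n=o(m^2)$,
$$P(O_A)\ge(\gamma/2)^ne^{-C\log^2W}-2^n\delta\ge(\gamma/2)^ne^{-C\log^{18}k}.$$
On $O_A$, by \eqref{track}, every ancestor of $A$ has $\psi'(T-t)\ge\eta c_j/2\ge k^3/t$. Step 2, applied down the tree, gives w.o.p.\ $Q_B\ge\sum_AQ_A1_{O_A}$. Take expectations.

\step6 \emph{Conclusion.} If $k$ is not rigid, then $EQ_k\ge\gamma^k\exp(-3k^{4/5})$. Otherwise let $j\ge2m$ be the least level such that all levels in $[j,k]$ are rigid. Either $j=2m$, or $j-1$ is not rigid. In both cases Step 4 gives $EQ_j\ge\gamma^j\exp(-4k^{4/5})$. Now apply Step 5 at most $2k^{5/6}$ times.
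\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $[T_*,T^{(k)}]$ be the interval of $k$-critical temperatures. Integrate $ES_k'=EQ_k/T$ over it. By \eqref{ES} and Theorem \ref{low},
$$T^{(k)}-T_*\le C(g/\gamma)^k\exp(k^{9/10}).$$
This tends to $0$, and $T_c\le T^{(k)}$. Hence $T_*=T_c$. For $t=(g/\gamma)^k\exp(2k^{9/10})$ and large $k$, the temperature $T_c+t$ is below $T_+/2$ and is not $k$-critical. So $s(T_c+t)>(g/2)^k$. Since $\log(2/g)/\log(\gamma/g)=\zeta$ and $s$ is monotone, $s(T_c+t)\ge t^{\zeta+o(1)}$ as $t\downarrow0$. The matching upper bound is given by \eqref{upper} and \eqref{lip}. The other assertions were proved in Sections 4 and 7.
\end{proof}

\section{Extreme Energies and the Rate Function}

\begin{proof}[Proof of Theorem \ref{poisson}]
Let $B=\{1,\dots,N\}$ and $v=v_k$.

\step1 \emph{$T_B\to T_c$ in probability.}

Every $T<T_c=T_*$ is frozen, so $\psi_B'(T)<0$ with probability tending to $1$. For $T>T_c$, we have $\psi_B'(T)/N\to s(T)>0$ in probability.

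\step2 \emph{The mean measure near the maximum.}

Define $a$ by $\nu_B[a,\infty)=1/2$. Given the halves, $M_B<a$ with probability at least $1/2$. W.o.p.\ $M_B\ge\psi_B(T_B)-D$, and both $a$ and $\psi_B(T_B)$ are determined by the halves. Hence w.o.p.\ $a\ge\psi_B(T_B)-D$.

Put $\chi(x)=\ell_B(a+x)+x/T_B$. By Markov's inequality and Step 1, with probability tending to $1$ we have $\chi\le(\psi_B(T_B)-a)/T_B\le CD$ everywhere. Also $\chi(0)=-\log2$. By \eqref{semi},
$$\chi\big(x+v\chi'(x)\big)\ge\chi(x)+v\chi'(x)^2/2 .$$
So $|\chi'|\le C\sqrt{D/v}$ wherever $\chi\ge-1$. Therefore $\chi=-\log2+o(1)$ uniformly on $|x|\le v^{1/4}$. With $a_k=a-T_c\log2$, we get $\nu_B[a_k+x,\infty)\to e^{-x/T_c}$ in probability, for each $x$.

\step3 \emph{The limit laws.}

We have $a-M_{B'}-M_{B''}\ge v/(2T_+)-D$, which is much larger than $\sqrt v$. So, given the halves, the energies are independent and each exceeds $a_k+x$ with uniformly small probability. The Poisson limit theorem gives the first claim.

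For $T<T_c$, the two bounds on $\chi$ give, for some $\epsilon>0$ depending on $T$ and all $x\ge0$,
$$\int_{-\infty}^{a-x}e^{(z-a)/T}\nu_B(dz)\le\epsilon^{-1}\big(e^{-\epsilon x}+e^{CD-\epsilon v^{1/4}}\big).$$
So the energies far below $a$ contribute negligibly to the partition function. The ranked Gibbs weights therefore converge to the normalized points of a Poisson process on $(0,\infty)$ with intensity proportional to $z^{-1-T/T_c}dz$. This is $PD(T/T_c,0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ldp}]
By symmetry and convexity, almost surely for all real $\beta$,
$$\frac1N\log\Big(2^{-N}\sum_\si e^{\beta H_k(\si)}\Big)\longrightarrow|\beta|f(1/|\beta|)-\log2,$$
the limit being $0$ at $\beta=0$. By Theorem \ref{heat}, the limit is differentiable on $\R$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the LDP, with $\mathcal J$ its Legendre transform.

On $(0,T_c]$ the function $f$ equals a constant $e_*\ge T_c\log2$. So $\mathcal J$ is finite exactly on $[-e_*,e_*]$, and for $0\le x\le e_*$,
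$$\frac x{T_c}-\big(\log2-\mathcal J(e_*-x)\big)=\sup_{t\ge0}\frac{xt/T_c-(f(T_c+t)-e_*)}{T_c+t}.$$
By Theorem \ref{main}, $f(T_c+t)-e_*=t^{1+\zeta+o(1)}$. The supremum is therefore $x^{1+1/\zeta+o(1)}$, and $1+1/\zeta=\min\{2,1/(1-\theta)\}$.
\end{proof}

\section{Remarks}

1. The two regimes can be seen in the heat capacity at $T_c$. Theorems \ref{tight}, \ref{heat} and \ref{low} give $EQ_k(T_c)=N^{\min\{1,2\theta\}+o(1)}$. The critical entropy is at most of order $N^\theta$. For $\theta<1/2$ this leaves the nonnegative variable $I$ no room for fluctuations of order $\sqrt N$.

2. We have not removed the $o(1)$ from the exponents. In particular, for $\theta>1/2$ we prove that the specific heat is bounded, but not that it jumps at $T_c$. Non-Gaussian energies and the endpoint $\theta=0$ are not treated.

3. One spin flip resamples an energy at every level, so the interaction is not summable. This is what permits zero entropy at a positive temperature. The results say nothing about short range glasses.

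\end{document}
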